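# Optimal High-Accuracy Rates in Noise-Free Stackelberg Games with Contracting Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who does not know the costs of downstream agents evaluates an action by holding it while the agents settle. We determine how many agent updates this waiting forces in the noise-free case of the model of Frankel et al. (2025). The agents contract toward equilibrium at rate $\rho\in[1/2,1)$. The decision-maker's equilibrium loss on a ball in $\mathbb R^d$ is strongly convex and well conditioned, with an interior minimizer. For all sufficiently small $\varepsilon$, the minimax number of updates needed to locate the Stackelberg action to squared error $\varepsilon$ is $(i)$ $\Theta\big(d\log(2d)\log(1/\varepsilon)/(1-\rho)\big)$ if the loss has a Lipschitz Hessian, as Frankel et al. assume, and $(ii)$ $\Theta\big(d\log^2(1/\varepsilon)/(1-\rho)\big)$ without that assumption. In the second case no algorithm converges linearly, uniformly over the class. Both lower bounds hold for randomized decision-makers who observe every iterate exactly, against three agents running deterministic gradient play.

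## 1. Introduction

Platforms and regulators set prices and incentives for populations that adapt over time. The effect of an intervention appears gradually, and each new intervention disturbs the adaptation already under way. Experiments are therefore slow even when measurements are exact.

Frankel et al. (2025) model this interaction as a Stackelberg game whose followers run a $\rho$-contracting algorithm. Their decision-maker holds each action for an epoch and then takes a derivative-free step. Against deterministic agents, they reach the Stackelberg equilibrium in $O(d^2/\varepsilon^2)$ epochs of logarithmic length (their Section 4.2 and Proposition J.9).

This bound combines two costs. The polynomial factor pays for the variance of a gradient estimator, and some such factor is unavoidable when losses are noisy (Shamir, 2013). The logarithmic factor pays for waiting. We isolate the second cost by removing the noise, and ask how far any algorithm can reduce it. Throughout,
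$$H:=\frac1{1-\rho},\qquad \Lambda:=\log\frac1\varepsilon .$$

For performatively stable points, long epochs are unnecessary. Brown et al. (2022) prove a log-squared bound for retraining with long delays, and a logarithmic bound without delays under similar conditions. We show that Stackelberg equilibria behave differently.

**Contributions.** Our results concern noise-free problems with a well-conditioned equilibrium loss and an interior optimum.

*Characterizing the Cost of Waiting.* Let $\rho\ge1/2$ and $\Lambda\ge C_0\log^2(2dH)$, for an absolute constant $C_0$. In Section 3 we show that every decision-maker needs $\Omega(dH\Lambda\log(2\min\{d,\Lambda\}))$ rounds on games that satisfy the assumptions of Frankel et al. If their Lipschitz-Hessian assumption is dropped, $\Omega(dH\Lambda^2)$ rounds are needed.

*Controlling the Cost of Waiting.* In Section 4 we give upper bounds of $O(dH\Lambda\log(2d))$ and $O(dH\Lambda(\Lambda+\log d))$, respectively. In the range above, the second always matches its lower bound, and the first does so when $\Lambda\ge\sqrt d$.

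The main result is the first lower bound. Its factor $\log d$ persists as $\varepsilon\to0$, because the Hessian can contain independent unknown parts at $\Theta(\log d)$ levels of precision, and the times needed to measure them add up.

## 2. Preliminaries

Norms are Euclidean for vectors and operator norms for matrices and higher derivatives. We write $\|\cdot\|_F$ for the Frobenius norm and $\mathbb S_d$ for the symmetric $d\times d$ matrices with the Frobenius inner product.

### 2.1. Stackelberg Game Abstraction

The decision-maker chooses $u$ in the unit ball $\mathcal U\subset\mathbb R^d$. This induces a strongly monotone game among the agents, with vector of individual gradients $\omega_u$ and Nash equilibrium $x^*(u)$. The decision-maker knows its own loss $\ell(u,x)$ but not the agents' costs. It seeks the Stackelberg action
$$u^*=\operatorname*{argmin}_{u\in\mathcal U}\mathcal L(u),\qquad \mathcal L(u):=\ell(u,x^*(u)).$$
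Fix a constant $\kappa\ge2$.

**Assumption 2.1.** The maps $x^*(\cdot)$ and $\ell(u,\cdot)$ are $\kappa$-Lipschitz. The function $\mathcal L$ is $C^2$ with $\kappa^{-1}I\preceq\nabla^2\mathcal L\preceq\kappa I$, and $\|u^*\|\le1/4$.

**Assumption 2.2.** The Hessian $\nabla^2\mathcal L$ is $\kappa$-Lipschitz.

Assumption 2.2 corresponds to Assumption 4.8.b of Frankel et al.

### 2.2. Contracting Agents

The agents start at a point $x_0$ with $\|x_0-x^*(0)\|\le\kappa$. In round $t$, the decision-maker chooses $u_t$ from the history, possibly at random. The agents update once, and the decision-maker observes $x_t$ exactly. The update satisfies
$$\|x_t-x^*(u_t)\|\le\rho\,\|x_{t-1}-x^*(u_t)\|. \tag{1}$$
This is the deterministic case of Definition 2.3 of Frankel et al. No epoch structure is imposed.

Let $\mathsf T_{\rm grad}$ be the least $T$ for which some $T$-round decision-maker outputs $\hat u$ with $\|\hat u-u^*\|^2\le\varepsilon$, with probability at least $2/3$, on every instance satisfying (1) and Assumption 2.1. Define $\mathsf T_{\rm hess}$ in the same way with Assumption 2.2 added. The parameters $d,\rho,\kappa,\varepsilon$ are known.

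### 2.3. Challenges in Bounding the Waiting Time

Holding an action for about $Hp$ rounds reveals its loss to accuracy $e^{-p}$. A decision-maker can also move by tiny amounts and read the transient response.

> Challenge 1: *Can warm starts and exact observation of transients replace waiting?*

Section 3.1 constructs games in which they cannot. In these games, every decision-maker reduces to an algorithm that pays a price for each exact function value.

Under Assumption 2.2 the loss is nearly quadratic around $u^*$. One exact value of a quadratic depends on the entire Hessian, and we must handle many more than $d$ such values.

> Challenge 2: *How quickly can scalar measurements of a matrix solve a linear system?*

Lemma B.2 bounds the number of digits gained from each batch of $d/4$ measurements.

## 3. Characterizing the Cost of Waiting

### 3.1. From Gradient Play to Priced Evaluations

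Fix $\rho\in[1/2,1)$ and a horizon $T\ge1$. Set $P:=C_1(dHT)^4$ for a large absolute constant $C_1$. Call a smooth function $g:\mathbb R^d\to\mathbb R$ *flat* if $g(0)=0$ and $\|\nabla g\|\le1/P$ everywhere.

**Proposition 3.1.** *For each flat $g$ there is a random three-agent game $\Gamma_g$, with joint action $x=(z,r,y)\in\mathcal U\times[0,1]\times[-1,1]$, that has the following properties.*

*(a) In every realization the costs are smooth, and $\omega_u(x)$ is $(1-\rho)$-strongly monotone in $x$ and $2$-Lipschitz in each of $x$ and $u$. The equilibrium is $x^*(u)=(u,0,g(u))$. Gradient play with step size one from $x_0=(0,1,0)$ satisfies (1).*

*(b) Fix a price $p:\mathbb R^d\to[2\log P,\infty]$ and a rule $\iota:\mathbb R^d\times\mathbb R^d\to\{0,1\}$. For every $T$-round decision-maker there is a randomized simulator that accesses $g$ only through adaptive exact evaluations $g(a_1),g(a_2),\dots$, which always satisfy*
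$$\textstyle\sum_i p(a_i)\le 6T/H. \tag{2}$$
*If $g$ is flat and*
$$|g(v)-\iota(a,v)\,g(a)|\le e^{-p(v)}\|v-a\|\quad\text{for all }a,v, \tag{3}$$
*then the simulator's output is within total variation distance $1/10$ of the decision-maker's output in $\Gamma_g$.*

The first agent copies the decision-maker's action. The second accumulates recent changes of that action and forgets them geometrically. The third tracks $g$ at a resolution set by the second. The randomness only selects the game, and play within each game is deterministic. The proof is in Appendix C.

### 3.2. Lower Bounds

In the next two theorems, $c>0$ and $C_0$ are absolute constants. Both theorems are proved on realizations of $\Gamma_g$.

**Theorem 3.2.** *Let $d\ge1$, $\rho\in[1/2,1)$ and $\Lambda\ge C_0\log^2(2dH)$. Then*
$$\mathsf T_{\rm hess}\ge c\,dH\Lambda\,\log\big(2\min\{d,\Lambda\}\big).$$
*The hard instances also satisfy Assumptions 2.1, 4.1 and 4.8 of Frankel et al. (2025).*

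The construction uses a geometric sequence of precisions $p_j$. At level $j$ it places a random quadratic with coefficients of order $e^{-2p_j}$ inside the ball of radius $e^{-p_j}$. To obtain $\Lambda$ digits of $u^*$, the simulator needs $\Omega(d\Lambda/p_j)$ evaluations in that ball, each of price at least $p_j$. An evaluation in a smaller ball serves several levels, but its price is comparable to the sum of theirs. The levels therefore cost $\Omega(dH\Lambda)$ rounds each.

**Theorem 3.3.** *Under the same conditions on $d,\rho,\Lambda$,*
$$\mathsf T_{\rm grad}\ge c\,dH\Lambda^2 .$$

Thus, without Assumption 2.2, no algorithm has a uniform linear rate, even for $d=1$. Both proofs are in Appendix D.

## 4. Controlling the Cost of Waiting

**Theorem 4.1.** *Let $d\ge1$, $\rho\in(0,1)$ and $\Lambda\ge1$. With a constant $C_\kappa$ depending only on $\kappa$,*
$$\mathsf T_{\rm grad}\le C_\kappa\, dH\Lambda(\Lambda+\log d),\qquad \mathsf T_{\rm hess}\le C_\kappa\, dH\Lambda\log(2d).$$
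*Both bounds are attained by deterministic epoch-based algorithms that use only the loss at the end of each epoch.*

The first algorithm is finite-difference gradient descent. The second is an inexact Newton method whose linear systems are solved by recursive iterative refinement. It uses many short epochs and few long ones. The proof is in Appendix E.

**Corollary 4.2.** *Fix $\kappa\ge2$, and let $\rho\in[1/2,1)$ and $\Lambda\ge C_0\log^2(2dH)$. Then $\mathsf T_{\rm grad}=\Theta(dH\Lambda^2)$. If also $\Lambda\ge\sqrt d$, then $\mathsf T_{\rm hess}=\Theta(dH\Lambda\log(2d))$.*

*Remark 4.3 (Comparison with Performative Stability).* Suppose that $\ell(\cdot,x)$ is $\alpha$-strongly convex, that $\nabla_u\ell$ is $L_z$-Lipschitz in $x$, and that $\alpha\ge2\kappa L_z$. Consider retraining every $\lceil2H\rceil$ rounds. Each epoch multiplies the agents' distance to their performatively stable action by at most $\frac12+\frac14\cdot\frac32=\frac78$. So $O(H\Lambda)$ rounds reach the stable point, in every dimension. The worst-case Stackelberg cost in Corollary 4.2 exceeds this bound by a factor of order $d\log(2d)$ with Assumption 2.2, and $d\Lambda$ without it.

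## 5. Discussion

These results bound how far the waiting time in the epoch-based approach of Frankel et al. can be reduced. Without a Lipschitz Hessian, epochs of length $\Theta(H\Lambda)$ are optimal, and no use of warm starts improves the order of the total. With a Lipschitz Hessian, varying the epoch length gives linear convergence at $\Theta(dH\log(2d))$ rounds per digit.

Several questions remain. We do not treat noise, optima on the boundary, or the dependence on $\kappa$. When $\Lambda=d^{o(1)}$, the bounds on $\mathsf T_{\rm hess}$ differ by a factor of order $\log d/\log\Lambda$. Finally, the hard games depend on $\varepsilon$, and the second derivatives of $\omega_u$ are not uniformly bounded. The assumptions of Frankel et al. allow this, but stronger regularity of the game itself might permit faster rates.

## Appendix A. Extended Related Work

**Epoch-Based Methods.** Ray et al. (2022) and Maheshwari et al. (2023), like Frankel et al. (2025), let the environment settle before each derivative-free step and prove upper bounds. Brown et al. (2022) study stable points with stateful populations. Anagnostides et al. (2026) and Farina and Perdomo (2026) study the complexity of stable points under immediate responses. We know of no earlier lower bound for Stackelberg equilibria in which the dimension, the contraction time and the accuracy multiply.

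**Lower Bounds in Stackelberg Games.** Brown et al. (2023) and Ananthakrishnan et al. (2025) also derive hardness from follower inertia. Their followers respond to historical averages in finite games. Ours forget geometrically, and our decision-maker's problem is strongly convex. Ji and Liang (2023) prove bilevel lower bounds for algorithms that have derivative access to the lower-level objective.

**Query Complexity.** Nested constructions like the one in Appendix D.2 are classical (Nemirovski and Yudin, 1983), and so is charging for precision (Plaskota, 1996). Braverman et al. (2020) prove lower bounds for linear systems under matrix-vector queries. Rashtchian et al. (2020) study vector-matrix-vector queries. The closest antecedent of Appendix B is Kacham and Woodruff (2023), who bound the adaptivity needed for matrix recovery from general linear measurements. Summing costs over geometric scales is in the spirit of Pătraşcu and Demaine (2006).

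**Borrowed Tools.** Combining nets with small-ball estimates is standard in random matrix theory (Rudelson and Vershynin, 2008). The shifted grids in Appendix C follow Chan (1998). The algorithms in Appendix E adapt inexact Newton methods (Dembo et al., 1982) and binary cascade iterative refinement (Kiełbasiński, 1981), with epoch length in place of arithmetic precision.

## Appendix B. Technical Lemmas

Let $m:=\lfloor d/4\rfloor$. For a subspace $N\subset\mathbb S_d$ and $x\in\mathbb R^d$, let $\sigma_i(x;N)$ be the $i$-th largest singular value of the map $N\to\mathbb R^d$, $\Delta\mapsto\Delta x$. We use three facts.

* **(F1)** The function $\sigma_i(\cdot;N)$ is $1$-Lipschitz, by Weyl's inequality.
* **(F2)** If $N'$ has codimension at most $m$ in $N$, then $\sigma_m(x;N')\ge\sigma_{2m}(x;N)$, by interlacing.
* **(F3)** We have $\sigma_d(x;\mathbb S_d)\ge\|x\|/\sqrt2$, since the adjoint map is $v\mapsto(vx^\top+xv^\top)/2$.

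The first lemma says that after $km$ scalar measurements of a matrix, its product with $x$ can be mostly known only when $x$ is near a subspace of dimension less than $k$.

**Lemma B.1.** *Let $1\le k\le m$ and $h>0$, and let $N\subset\mathbb S_d$ have codimension at most $km$. Then the set*
$$B=\{x:\|x\|\le2,\ \sigma_{2m}(x;N)\le h\}$$
*lies within distance $2kh$ of a subspace of dimension less than $k$.*

*Proof.* Let $X=[x_1,\dots,x_k]$ have columns in $B$, and let $\sigma_k(X)$ be its least singular value. For each $i$, the inequality $\|\Delta x_i\|\le h\|\Delta\|_F$ holds on a subspace of codimension at most $2m-1$ in $N$. Hence
$$\|\Delta X\|_F\le\sqrt k\,h\|\Delta\|_F$$
on a subspace of codimension less than $3km$ in $\mathbb S_d$.

Let $Y$ be a $k$-dimensional space containing the columns of $X$. Consider the matrices $\Delta=Z+Z^\top$, where $Z$ maps $Y$ into $Y^\perp$ and vanishes on $Y^\perp$. They form a space of dimension $k(d-k)\ge3km$, on which
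$$\|\Delta X\|_F=\|ZX\|_F\ge\sigma_k(X)\|\Delta\|_F/\sqrt2 .$$
The two subspaces share a nonzero matrix, so $\sigma_k(X)\le\sqrt{2k}\,h$.

Among tuples $(x_1,\dots,x_j)$ in the compact set $B$ with $0\le j\le k$, choose one maximizing $\mathrm{vol}_j(x_1,\dots,x_j)/(2kh)^j$. The empty tuple has value one.

If $j=k$, maximality puts each $x_i$ at distance at least $2kh$ from the span of the others. Every unit vector in $\mathbb R^k$ has a coordinate of size at least $k^{-1/2}$, so $\sigma_k(X)\ge2\sqrt k\,h$, a contradiction. Thus $j<k$, and maximality puts all of $B$ within $2kh$ of the span of the tuple. ∎

**Lemma B.2.** *Let $k\ge1$ be an integer with $10k^2\le m$, and let $0<\theta\le1/(10d)$. Fix a unit vector $b$ and a matrix $A_0$ with $\|A_0-I\|\le1/4$. Let $E$ be standard Gaussian in $\mathbb S_d$, and set $A=A_0-\theta E$. If an algorithm makes at most $km$ adaptive exact linear measurements of $E$ and outputs $\hat x$, then*
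$$\Pr\big(\|E\|_F\le2d\ \text{ and }\ \|\hat x-A^{-1}b\|\le\theta^{4k}\big)\le\theta .$$

*Proof.* We may assume that the algorithm is deterministic and makes exactly $km$ measurements. Let $\mathcal E=\{\|E\|_F\le2d\}$. On $\mathcal E$ we have $\|A-I\|\le1/2$, so $\bar x:=A^{-1}b$ satisfies $2/3\le\|\bar x\|\le2$.

Let $\mathcal F_i$ be the history of the first $im$ measurements, and let $N_i$ be the orthogonal complement of their measurement matrices. Given $\mathcal F_i$, the matrix $E$ is a known matrix plus a standard Gaussian in $N_i$. For fixed $v$, the vector $Av-b$ is then Gaussian, with standard deviation at least $\theta\sigma_m(v;N_i)$ along $m$ principal axes. Therefore
$$\Pr\big(\|Av-b\|\le s\mid\mathcal F_i\big)\le\Big(\frac{s}{\theta\,\sigma_m(v;N_i)}\Big)^m. \tag{4}$$

Set $h_i=\theta^{3i+1}$ and $G_i=\mathcal E\cap\{\sigma_{2m}(\bar x;N_i)>h_i\}$. By (F3), $G_0=\mathcal E$.

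*One batch.* Fix $1\le i<k$ and condition on $\mathcal F_i$. Apply Lemma B.1 to $N_i$ and $h_i$. Take an $h_i$-net of the radius-$2$ ball in the resulting subspace, of size at most $(5/h_i)^k\le\theta^{-3k^2}$.

On $G_{i-1}\setminus G_i$, some net point $v$ has $\|v-\bar x\|\le3kh_i$, and hence $\|Av-b\|\le5kh_i$. By (F2) and (F1), this point also satisfies
$$\sigma_m(v;N_i)\ge h_{i-1}-3kh_i\ge h_{i-1}/2 .$$
For each net point with the latter property, (4) bounds the probability of $\|Av-b\|\le5kh_i$ by $(10k\theta^2)^m\le\theta^m$. A union bound gives
$$\Pr(G_{i-1}\setminus G_i)\le\theta^{m-3k^2}\le\theta^{m/2}.$$

*The output.* Suppose that $G_{k-1}$ holds and $\|\hat x-\bar x\|\le h_k$. Then $\sigma_m(\hat x;N_k)\ge h_{k-1}/2$ and $\|A\hat x-b\|\le3h_k/2$. Since $\hat x$ is determined by $\mathcal F_k$, (4) bounds the probability of this event by $(3\theta^2)^m\le\theta^{m/2}$.

The total probability is at most $k\theta^{m/2}\le\theta$, and $h_k\ge\theta^{4k}$. ∎

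## Appendix C. Proof of Proposition 3.1

**Step 1: a partition of unity.** Consider the $d+1$ grids of unit cubes with vertices $\mathbb Z^d+\frac{i}{d+1}\mathbf 1$, for $0\le i\le d$. Each coordinate of a point is at distance less than $\frac1{2(d+1)}$ from a wall of at most one grid. So in at least one grid, the point is at least that far from every wall of its cube.

On each cube, place a smooth $[0,1]$-valued bump that is supported in the interior, equals one at that distance from the walls and beyond, and has gradient $O(d)$. Normalize by the sum of all bumps, which is at least one. Then rescale by $2^{-k}$.

This gives a family $\mathcal Q_k$ of cubes of side $2^{-k}$, with centers $c_Q$, and a smooth partition of unity $(\varphi_Q)_{Q\in\mathcal Q_k}$. At each point, at most $d+1$ of these functions are nonzero and $\sum_Q\|\nabla\varphi_Q\|=O(d^22^k)$.

**Step 2: the game.** Set
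$$\beta=\frac1{4H},\qquad r_{\min}=\rho^{2T},\qquad \bar k=\lceil\log_2(1/r_{\min})\rceil,\qquad \nu=\frac{c_1}{d^2H},$$
where $c_1$ is a small absolute constant. Draw independent variables $\zeta_Q$, uniform on $[-1,1]$, and let
$$Y_Q=g(c_Q)+\nu2^{-k}\zeta_Q\qquad(Q\in\mathcal Q_k).$$
Let $\psi\ge0$ be smooth and supported in $(-1,1)$, with integer translates summing to one. Define $\tilde g(z,0)=g(z)$ and, for $r>0$,
$$\tilde g(z,r)=g(z)+\sum_{k=0}^{\bar k}\psi(k+\log_2r)\sum_{Q\in\mathcal Q_k}\varphi_Q(z)\big(Y_Q-g(z)\big).$$
The sum vanishes near $r=0$, so $\tilde g$ is smooth.

Each nonzero term has $z\in Q$ and $r/2<2^{-k}<2r$. For large $C_1$ we have $1/P\le\nu/\sqrt d$, so such a term satisfies $|Y_Q-g(z)|\le2\nu2^{-k}$. Differentiating gives $\|\nabla\tilde g\|=O(d^2\nu)$. Choose $c_1$ so that $\tilde g$ is $\beta$-Lipschitz and $|\tilde g|\le1$ on $\mathcal U\times[0,1]$.

Write $|v|_\circ=\sqrt{\|v\|^2+r_{\min}^2}-r_{\min}$. The three agents control $z$, $r$ and $y$, with costs
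$$f_1^u=\tfrac12\|z-u\|^2,\qquad f_2^u=\tfrac12(1-\rho^2)r^2-\beta r|u-z|_\circ,\qquad f_3^u=\tfrac12\big(y-\tilde g(z,r)\big)^2 .$$
Then $\omega_u(x)=x-\Psi_u(x)$, where
$$\Psi_u(z,r,y)=\big(u,\ \rho^2r+\beta|u-z|_\circ,\ \tilde g(z,r)\big).$$
The map $\Psi_u$ preserves the action set. Its Lipschitz constant is at most $\rho^2+2\beta\le\rho$, and its fixed point is $(u,0,g(u))$. Gradient play with step size one is $x_t=\Psi_{u_t}(x_{t-1})$. This proves (a).

**Step 3: what play reveals.** Put $u_0=0$. Then $z_t=u_t$, and $r_t\in[r_{\min},1]$ is a known function of the actions for $t\le T$.

For such $r_t$, the weights $\psi(k+\log_2r_t)$ with $0\le k\le\bar k$ sum to one. Hence $y_{t+1}=\tilde g(u_t,r_t)$ is a known convex combination of at most $2(d+1)$ values $Y_Q$. Say that these cubes are *read at time $t$*. Each has $\|c_Q-u_t\|\le\sqrt d\,r_t$, and the uniform perturbation in $Y_Q$ has half-width at least $\nu r_t/2$.

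For $s\le t$, the recursion for $r$ gives
$$r_t\ge\rho^{2(t-s)}\Big(r_s+\beta\sum_{j=s+1}^t|u_j-u_{j-1}|_\circ\Big).$$
Also $\|v\|\le|v|_\circ+r_{\min}$ and $\rho^{-2}\le e^{3/H}$. So whenever $\|a-u_s\|\le\sqrt d\,r_s$ and $\|v-u_t\|\le\sqrt d\,r_t$,
$$\|v-a\|\le M\,e^{3(t-s)/H}\,r_t,\qquad M:=4H+T+2\sqrt d. \tag{5}$$

**Step 4: the simulator.** The simulator runs the decision-maker and generates each $Y_Q$ when $Q$ is first read. It stores its latest evaluation point and time $(a,s)$. Initially these are $(0,0)$, with $g(0)=0$. When a new cube with center $v$ is read at time $t$, there are two cases.

* If $t-s\ge Hp(v)/6$, it evaluates $g(v)$ and sets $(a,s)=(v,t)$.
* Otherwise, it uses $\iota(a,v)g(a)$ in place of $g(v)$.

In both cases it adds a fresh uniform perturbation of the prescribed width. The time intervals between successive evaluations are disjoint, which proves (2).

In the second case, (3) and (5) bound the error by $Me^{-p(v)/2}r_t\le Mr_t/P$. The real and simulated laws of $Y_Q$ therefore differ in total variation by at most $M/(\nu P)$. Couple the two runs cube by cube. They disagree with probability at most $2(d+1)TM/(\nu P)$, which is at most $1/10$ for large $C_1$. ∎

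## Appendix D. Proofs of the Lower Bounds

All horizons below satisfy $1\le T\le dH\Lambda^2$, so $\log P=O(\sqrt\Lambda)$. We take $C_0$, and hence $\Lambda$, sufficiently large.

Fix a smooth radial cutoff $\chi$ with $\chi(u)=1$ for $\|u\|\le1/2$ and $\chi(u)=0$ for $\|u\|\ge1$. Its first three derivatives are bounded by an absolute constant.

In each case we exhibit a distribution over instances on which every $T$-round decision-maker succeeds with probability less than $2/3$.

### D.1. Proof of Theorem 3.2

**Small dimension.** Suppose $d<128$. Take $\ell(u,x)=\frac12\|u\|^2-y$ and $g(u)=\pm e^{-\Lambda/4}\langle e_1,u\rangle$, with a uniform sign. Then $u^*=\pm e^{-\Lambda/4}e_1$, and (3) holds with $p\equiv\Lambda/4$ and $\iota\equiv1$.

For $T=\lfloor H\Lambda/25\rfloor$, the budget (2) permits no evaluation. The decision-maker therefore succeeds with probability at most $1/2+1/10$. This proves the theorem for $d<128$.

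**The instance.** Now let $d\ge128$, and set
$$m=\lfloor d/4\rfloor,\qquad K=\big\lfloor\tfrac14\log_2\min\{d,\Lambda\}\big\rfloor\ge1,\qquad T=\lfloor HKm\Lambda/240\rfloor .$$
For $1\le j\le K$, set
$$k_j=2^{K-j},\qquad p_j=\frac{\Lambda}{20k_j},\qquad R_j=e^{-p_j},\qquad\theta_j=R_j^2 .$$
Then $10k_j^2\le\frac52\sqrt d\le m$ and $p_1\ge\Lambda^{3/4}/10\ge2\log P$. In particular, $\theta_j\le1/(10d)$.

Draw independent standard Gaussians $E_1,\dots,E_K$ in $\mathbb S_d$. With $h=R_K/4$, define
$$g(u)=\sum_{j=1}^K\frac{\theta_j}2\,\chi(u/R_j)\,u^\top E_ju,\qquad \ell(u,x)=\tfrac12\|u\|^2-h\langle e_1,u\rangle-y .$$
Let $\mathcal E$ be the event that $\|E_j\|_F\le2d$ for all $j$. Gaussian concentration gives $\Pr(\mathcal E)\ge1-Ke^{-d^2/2}\ge1/2$.

On $\mathcal E$, the $i$-th derivative of the $j$-th summand is $O(dR_j^{4-i})$ for $i=1,2,3$. So the first three derivatives of $g$ are $O(dR_1)$, which is at most $1/P$. Thus $g$ is flat, and Assumptions 2.1 and 2.2 hold with $\kappa=2$. The listed assumptions of Frankel et al. follow from these bounds, Proposition 3.1(a), the form of $\ell$, and compactness. The same is true of the small-dimension instances.

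On the ball of radius $R_K/2$, every cutoff equals one. Hence
$$u^*=h\Big(I-\sum_j\theta_jE_j\Big)^{-1}e_1, \tag{6}$$
since this point lies in that ball and is stationary for $\mathcal L$.

**The prices.** If $\|v\|\ge R_1$, then $g(v)=0$, and we set $p(v)=\infty$ and $\iota(a,v)=0$. Otherwise, let $J(v)$ be the largest $j$ with $\|v\|<R_j$, and set $p(v)=p_{J(v)}$. For such $v$, let $\iota(a,v)=1$ exactly when $\|a\|\le2\|v\|$.

To check (3) on $\mathcal E$, use $\nabla g(0)=0$ and $\|\nabla^2g\|\le1/2$.

* If $\|a\|\le2\|v\|$, then $|g(v)-g(a)|\le\|v\|\,\|v-a\|$.
* If $\|a\|>2\|v\|$, then $|g(v)|\le\|v\|^2\le\|v\|\,\|v-a\|$.

Since $\|v\|<e^{-p(v)}$, (3) follows.

**Some level is measured too rarely.** Run the simulator with unconditioned Gaussian matrices. Let $n_j$ count its evaluations at points with $\|a_i\|<R_j$. The $p_j$ double with $j$, so (2) gives
$$\sum_{j=1}^Kp_jn_j=\sum_i\sum_{j\le J(a_i)}p_j\le2\sum_ip(a_i)\le\frac{12T}H\le\frac{Km\Lambda}{20}=\sum_{j=1}^Kp_jk_jm .$$
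On every run, therefore, some level $j$ has $n_j\le k_jm$.

**That level prevents success.** Fix $j$. Condition on the simulator's randomness and on the matrices $E_i$ with $i\ne j$, each of Frobenius norm at most $2d$.

An evaluation at a point $a$ with $\|a\|\ge R_j$ does not depend on $E_j$. Any other evaluation is determined by the single linear measurement $\langle E_j,aa^\top\rangle$. Stop the simulator, with an arbitrary output, if it is about to exceed $k_jm$ such measurements. This does not change runs with $n_j\le k_jm$.

Apply Lemma B.2 with $A_0=I-\sum_{i\ne j}\theta_iE_i$, $b=e_1$ and $\hat x=\hat u/h$. By (6),
$$\Pr\big(\mathcal E,\ n_j\le k_jm,\ \|\hat u-u^*\|\le h\theta_j^{4k_j}\big)\le\theta_j .$$
For every $j$, we have $h\theta_j^{4k_j}=\frac14e^{-9\Lambda/20}>\sqrt\varepsilon$. Summing over $j$, the simulator's success probability given $\mathcal E$ is at most $2\sum_j\theta_j\le1/10$.

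By Proposition 3.1(b), the decision-maker's success probability given $\mathcal E$ is at most $1/5$. Since $T$ is of order $dH\Lambda\log\min\{d,\Lambda\}$, the theorem follows. ∎

### D.2. Proof of Theorem 3.3

**The instance.** Let $\delta>0$ be a small absolute constant. Set
$$n=\Big\lfloor\frac{\Lambda}{10\log(1/\delta)}\Big\rfloor,\qquad m'=\max\{1,\lfloor d/2\rfloor\},\qquad T=\lfloor H\Lambda nm'/100\rfloor .$$
Draw $w_1,\dots,w_n$ independently and uniformly from the unit ball. Define
$$R_k=e^{-\Lambda/4}\delta^{2(k-1)},\qquad o_1=e_1/8,\qquad o_{k+1}=o_k+\delta R_kw_k,$$
and let $B_k$ be the open ball with center $o_k$ and radius $R_k$. Take
$$g(u)=\sum_{k=1}^n\delta R_k\langle w_k,u-o_k\rangle\,\chi\Big(\frac{u-o_k}{R_k}\Big),\qquad\ell(u,x)=\tfrac12\|u-o_1\|^2-y .$$

The ball $B_{k+1}$ lies within distance $R_k/2$ of $o_k$. The Hessian of the $k$-th summand is $O(\delta)$ and vanishes outside the annulus $R_k/2<\|u-o_k\|<R_k$. These annuli are disjoint, so $\|\nabla^2g\|\le1/2$ for small $\delta$.

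Also $g(0)=0$ and $\|\nabla g\|\le O(\delta)\sum_kR_k\le e^{-\Lambda/4}$. Every cutoff equals one near $o_{n+1}$, so $u^*=o_{n+1}$. Thus $g$ is flat and Assumption 2.1 holds.

Condition (3) holds with $p\equiv\Lambda/4$ and $\iota\equiv1$. Count the output as a final evaluation. By (2), the simulator makes at most $24T/(H\Lambda)+1\le nm'/2$ evaluations. Since $R_{n+1}\ge e^{-9\Lambda/20}>\sqrt\varepsilon$, success requires an evaluation in $B_{n+1}$.

**Each ball takes $m'$ evaluations.** Let $t_k$ be the index of the first evaluation in $B_k$, or $\infty$ if there is none. Call $k$ *fast* if $t_{k+1}<t_k+m'$. We claim that $k$ is fast with probability at most $1/8$.

Condition on the simulator's randomness and on $w_1,\dots,w_{k-1}$. Values of $g$ outside $B_k$ do not depend on $w_k,\dots,w_n$. So this conditioning determines $t_k$, which we may assume is finite, and the point evaluated at that index.

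If $d=1$, then $m'=1$, and this point lies in $B_{k+1}$ with probability at most $\delta$.

Let $d\ge2$. Until the simulator enters $B_{k+1}$, its answers agree with those for the sum truncated after the $k$-th term. For the truncated sum, the answer at $a$ is determined by $\langle w_k,a-o_k\rangle$.

In that run, apply Gram–Schmidt to the vectors $a_i-o_k$ for $t_k\le i<t_k+m'$, adding arbitrary directions when needed. This yields an adaptively chosen subspace $V$ of dimension $m'$. By rotational invariance, $\operatorname{dist}(w_k,V)$ is distributed as the norm of the last $\lceil d/2\rceil$ coordinates of $w_k$. If $k$ is fast, then $\operatorname{dist}(w_k,V)<\delta$.

Write $w_k=U^{1/d}\gamma/\|\gamma\|$, with $U$ uniform on $[0,1]$ and $\gamma$ standard Gaussian. Let $\gamma'$ denote the last $\lceil d/2\rceil$ coordinates of $\gamma$. A norm below $\delta$ requires one of the events
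$$U^{1/d}\le\delta^{1/3},\qquad\|\gamma\|\ge\delta^{-1/3}\sqrt d,\qquad\|\gamma'\|\le\delta^{1/3}\sqrt d .$$
Their probabilities are at most $\delta^{1/3}$, $\delta^{2/3}$ and $(\sqrt{2e}\,\delta^{1/3})^{\lceil d/2\rceil}$. The last bound is the maximum Gaussian density times the volume of the ball. For small $\delta$, this proves the claim.

**Conclusion.** By Markov's inequality, with probability at least $3/4$ at most $n/2$ indices are fast. In that case $t_{n+1}>nm'/2$, and the simulator fails. The decision-maker therefore succeeds with probability at most $1/4+1/10$. Since $T$ is of order $dH\Lambda^2$, the theorem follows. ∎

## Appendix E. Proof of the Upper Bounds

Constants in this section depend only on $\kappa$.

**Lemma E.1.** *For $p\ge1$, each of the following takes $O(dH(p+\log d))$ rounds.*

*(a) Estimating $\nabla\mathcal L(u)$ within $e^{-p}$, for $\|u\|\le3/4$.*

*(b) Under Assumption 2.2, estimating $\nabla^2\mathcal L(u)v$ within $e^{-p}\|v\|$, for $\|u\|\le1/2$ and any given $v$.*

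*Proof.* We maintain that each epoch starts within distance $\kappa$ of the equilibrium for the previous action. It then starts within $3\kappa$ of the equilibrium for the new action $u$. By (1), holding $u$ for $\lceil H(q+\log(3\kappa^2))\rceil$ rounds reduces this distance to $e^{-q}/\kappa$, for any $q\ge0$. This restores the invariant and gives $\mathcal L(u)$ within $e^{-q}$.

For (a), use forward differences with step $\delta=e^{-p}/(\kappa\sqrt d)$ and values accurate to $\delta e^{-p}/(4\sqrt d)$. Each coordinate has error at most $e^{-p}/\sqrt d$.

For (b), let $\|v\|=1$ and $\delta=e^{-p}/\kappa$. Take the difference quotient of the gradients at $u+\delta v$ and $u$, each estimated within $\delta e^{-p}/4$. The error is at most $\kappa\delta/2+e^{-p}/2=e^{-p}$. ∎

**Lemma E.2.** *Under Assumption 2.2, let $A=\nabla^2\mathcal L(u)$ with $\|u\|\le1/2$. Given $b$ and $\lambda\ge1$, the decision-maker can find $s$ with $\|As-b\|\le e^{-\lambda}\|b\|$ in $O(dH\lambda\log(2d))$ rounds.*

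*Proof.* Set
$$p=\max\{1,\lambda/d\},\qquad J=\lceil\log_2(\lambda/p)\rceil,\qquad\eta_j=\tfrac12e^{-2^jp}.$$
Then $J\le\log_2(2d)$, $2^Jp\le2\lambda$ and $\eta_J\le e^{-\lambda}$. We build procedures $S_j$ with $\|AS_j(b)-b\|\le\eta_j\|b\|$ for every $b$.

*Base case.* If $\lambda\ge d$, use $d$ products once to form $\hat A$ with $\|\hat A-A\|\le\eta_0/(2\kappa)$. This takes $O(d^2H(p+\log d))=O(dH\lambda\log(2d))$ rounds. Since $\|\hat A^{-1}\|\le2\kappa$, the choice $S_0(b)=\hat A^{-1}b$ works and uses no further rounds.

If $\lambda<d$, then $\eta_0$ is a constant. The map $s\mapsto s-(As-b)/\kappa$ contracts by $1-\kappa^{-2}$. So $O(1)$ iterations from zero, with products of small constant relative error, implement $S_0$ in $O(dH\log(2d))$ rounds.

*Recursion.* To compute $S_j(b)$, write $\eta=\eta_{j-1}$ and proceed as follows.

1. Compute $s_1=S_{j-1}(b)$.
2. Form an estimate $b_1$ of $b-As_1$ with error at most $\eta^2\|b\|/2$.
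3. Return $s_1+S_{j-1}(b_1)$.

The residual is at most
$$\eta\|b_1\|+\tfrac12\eta^2\|b\|\le2\eta^2\|b\|=\eta_j\|b\| .$$
Since $\|s_1\|\le2\kappa\|b\|$, step 2 takes $O(dH(2^jp+\log d))$ rounds.

One call to $S_J$ makes $2^{J-j}$ calls to $S_j$. Apart from forming $\hat A$, the total is
$$O\big(dH(J2^Jp+2^J\log(2d))\big)=O(dH\lambda\log(2d)).$$
∎

*Proof of Theorem 4.1.* Run gradient descent with step $1/\kappa$, projected onto the ball of radius $1/2$. With gradient error at most $\eta$, a step satisfies
$$\|u^+-u^*\|\le(1-\kappa^{-2})\|u-u^*\|+\eta/\kappa .$$
Taking $\eta=\sqrt\varepsilon/(2\kappa)$ and $O(\Lambda)$ steps proves the bound on $\mathsf T_{\rm grad}$, by Lemma E.1(a).

Under Assumption 2.2, first use this method to reach distance $1/(9\kappa^4)$ from $u^*$. This takes $O(dH\log(2d))$ rounds.

Now suppose that $\|u-u^*\|\le D\le1/(9\kappa^4)$, and let $A=\nabla^2\mathcal L(u)$. Compute $b$ with $\|b-\nabla\mathcal L(u)\|\le D^2$, so that $\|b\|\le2\kappa D$. Use Lemma E.2 to find $s$ with $\|As-b\|\le D\|b\|$. Then
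$$\|u-s-u^*\|\le\kappa\big(\tfrac\kappa2D^2+D^2+2\kappa D^2\big)\le3\kappa^2D^2\le D^{3/2}.$$
This step takes $O(dH\log(2d)\log(1/D))$ rounds. Repeat it, replacing $D$ by $D^{3/2}$, until $D\le\sqrt\varepsilon$. The values of $\log(1/D)$ grow geometrically, so the total is $O(dH\Lambda\log(2d))$. ∎
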